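# ON FINDING OPTIMAL POLICIES WITH NO DISCOUNTING IN STRONGLY POLYNOMIAL ORACLE TIME FOR COMBINATORIAL ACTION SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Veinott [19] considered the Markovian decision problem with finitely many states and actions as the discount factor $\beta$ tends to 1. He called a policy *1-optimal* if its loss against the best discounted return tends to 0, and his main theorem is a finite improvement method for finding such a policy. Miller and Veinott [13] extended the method to produce a *Blackwell optimal* policy, that is, one which is optimal for all $\beta<1$ close to 1. Denardo [5] found 1-optimal policies by linear programming, and O'Sullivan and Veinott [14] found Blackwell optimal policies in polynomial time by a sequence of linear programs. In 2026 OpenAI gave a strongly polynomial algorithm for linear programming; see the accounts and refinements in [3], [21]. The work needed can thus be made independent of the numerical data, provided that the actions can be listed.

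The improvement method itself needs no list. It requires only that linear functions can be maximized over the actions at a state. This is often easy when the actions are matchings, routes or other combinatorial objects, although there are exponentially many of them. In that situation the polynomial bounds known to us depend on the data. Fercoq, Akian, Bouhtou and Gaubert [8] solve the average return problem in time polynomial in the number of digits of the input, and the oracle algorithms of Dadush, Végh and Zambelli [4] depend on a condition number of the constraints. Bounds independent of the data are known for maximizing one linear function (Frank and Tardos [9]) or one ratio of linear functions (Megiddo [12], Radzik [15]). These correspond to problems in which decisions are made at a single state.

Our purpose is to obtain such a bound for any number $S$ of states and any chain structure. We assume that the actions are rational $d$-vectors of bounded complexity, for example 0–1 vectors, and that the incomes and transition probabilities are linear functions of the action, with arbitrary real coefficients. We show that a Blackwell optimal, and hence 1-optimal, policy can be found with a number of arithmetic operations and linear maximizations that is polynomial in $S$, $d$ and the number of digits in an action (Theorem 6 below). The bound does not involve the incomes, the transition probabilities or the number of actions. Section 5 shows that no bound in $S$ and $d$ exists if the action vectors are unrestricted.

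We claim no novelty for the special case of listed actions, although our proof does not use strongly polynomial linear programming. The degree of our polynomial is large and we have not tried to reduce it. The algorithm improves upper bounds on the optimal return rather than policies; a short sequence of Veinott's improvements is recovered afterwards (Corollary 2).

Several ideas are borrowed. Lemma 1 is the decomposition of Frank and Tardos [9], Lemma 2(b) is Radzik's argument [15], and Lemma 7 uses Megiddo's parametric search [12]. The maximal slacks of Section 3 are analogous to the max central path of [1]. Vavasis and Ye [18] and Ye [20] measure progress, as we do, by events that cannot recur. Here the events concern orders of magnitude of the optimal slacks instead of individual actions, and this is what permits exponentially many actions.

**2. Review and extension of earlier results.** The states are $1,\dots,S$. Taking the action $a\in A_s$ in state $s$ yields the income $i(s,a)$ and leads to state $t$ with probability $q(t\mid s,a)$. For $f\in F=A_1\times\cdots\times A_S$ let $r(f)$ and $Q(f)$ be the associated income vector and transition matrix. The stationary policy $f^\infty$ has discounted return $V_\beta(f^\infty)=[I-\beta Q(f)]^{-1}r(f)$.

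Inequalities between vectors or functions hold componentwise, and a scalar in such an inequality stands for a constant vector. We write $\|\cdot\|$ for the maximum norm.

Call a rational vector $a$ *$M$-short* if $ka$ is an integer vector with $\|ka\|\le M$ for some integer $k$, $1\le k\le M$. Except in Section 5 we assume the following.

(A) Each $A_s$ is a nonempty set of $M$-short $d$-vectors, where the positive integers $d$ and $M$ are given.

(B) There are given real $d$-vectors $i_s$ and $q_{st}$ such that $i(s,a)=i_s\cdot a$ and $q(t\mid s,a)=q_{st}\cdot a$ for $a\in A_s$.

(C) There is an *oracle* which, given $s$ and an integer vector $Y$, returns an $a\in A_s$ maximizing $Y\cdot a$.

Affine functions are included in (B) by appending a coordinate equal to 1 to every action. The word *polynomial*, used of a bound, means polynomial in $S$, $d$ and $\log(2M)$ unless other arguments are named.

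EXAMPLE 1. *Listed actions.* Represent the actions at each state by unit vectors. Then (A)–(C) hold with $M=1$ and $d=\max_s|A_s|$. Thus every problem treated in [19] is included.

EXAMPLE 2. *Actions with no small linear description.* At each state an action is the incidence vector of a perfect matching of a complete graph. Each edge carries an income and a distribution of the next state, both depending on the present state. An edge of the chosen matching is drawn uniformly at random and determines the income and the transition. Edmonds' algorithm [7] supplies the oracle. If distinct edges lead to distinct states, the convex hull of the transition vectors is a copy of the perfect matching polytope. This is not the projection of any polyhedron with polynomially many facets [16].

It will be useful to let $\beta$ and the data lie in an arbitrary ordered field $K$, with $0\le\beta<1$. For $v\in K^S$ define the *slack*

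$$\sigma_v(s,a)=v_s-i(s,a)-\beta\sum_t q(t\mid s,a)v_t,$$

and call $v$ *feasible* if $\sigma_v\ge0$.

THEOREM 1 (Blackwell [2]). *Each $I-\beta Q(f)$ has a nonnegative inverse. There is a least feasible vector $v^*$, and $v^*\ge V_\beta(f^\infty)$ for all $f$. Equality holds for some $f$, and it holds exactly when $\sigma_{v^*}(s,f(s))=0$ for all $s$.*

The usual proof is valid in $K$. If $[I-\beta Q(f)]h\ge0$, then $\min_s h_s\ge\beta\min_s h_s$, so $h\ge0$. This gives the first assertion and shows that a feasible vector dominates every $V_\beta(f^\infty)$. If $V_\beta(f^\infty)$ is not feasible, substituting an action with negative slack increases it, and this can happen only finitely often. When $K$ is the real field, $v^*$ is the optimal return over all policies [2]. We write $\sigma^*=\sigma_{v^*}$.

For real data let $Q^*(f)$ be the Cesàro limit of the powers of $Q(f)$. Put $x=Q^*(f)r(f)$, and let $y$ and $z$ solve

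$$[I-Q(f)]y=r(f)-x,\qquad [I-Q(f)]z=-y,\qquad Q^*(f)y=Q^*(f)z=0.$$

Writing $q=q(\cdot\mid s,a)$, say that $a$ *improves* $f$ at $s$ if the triple

$$(\,q\cdot x-x_s,\quad i(s,a)+q\cdot y-x_s-y_s,\quad q\cdot z-y_s-z_s\,)$$

is lexicographically positive. Replacing $f(s)$ by such an action gives a member of the set denoted $G(f)\cup H(f)$ in [19], and that set is empty exactly when no action improves $f$.

THEOREM 2 (Veinott [19], Theorem 6). *If no action improves $f$, then $f^\infty$ is 1-optimal. Every sequence with $f_{k+1}\in G(f_k)\cup H(f_k)$ is finite.*

We shall use two further known results. The second is the central-cut ellipsoid method.

THEOREM 3 (Lenstra, Lenstra and Lovász [11]). *Given a rational $d$-vector $\xi$ and an integer $N\ge2$, one can find an integer $k$ and an integer vector $m$ with $1\le k\le2^{d^2}N^d$ and $\|k\xi-m\|\le1/N$, in time polynomial in the length of the input.*

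THEOREM 4 (Grötschel, Lovász and Schrijver [10], Section 3.2). *Let $R>\zeta>0$ be rational. There is an algorithm that proposes rational points $\xi^1,\xi^2,\dots$ of the cube $[-R,R]^S$, receives a nonzero integer vector $g^k$ after proposing $\xi^k$, and stops with the following guarantee: no cube of side $\zeta$ in $[-R,R]^S$ lies in all the half-spaces $g^k\cdot(\xi-\xi^k)\ge0$. The number of proposals is polynomial in $S$ and the lengths of $R$ and $\zeta$. The time is polynomial in these quantities and the lengths of the $g^k$.*

We divide the elements of $K$ occurring in a computation into *amounts*, which are measured in units of income, and *multipliers*, such as probabilities and integers. A procedure is *linear* if it uses amounts only by adding two of them, multiplying one by a multiplier, or finding the sign of one. Its multipliers and its discrete choices may depend on the amounts only through these signs. It is *efficient* if it uses polynomially many operations in $K$, bit operations on integers, and oracle calls, the last with vectors of polynomial length. If $c$ is a nonzero vector of amounts, an efficient linear procedure can round the components of $c/\|c\|$ to polynomially many digits by bisection.

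The next lemma says that a linear function takes at most $d$ orders of magnitude on short vectors.

LEMMA 1. *For every $d$ and $M'$ there is an integer $B_0(d,M')$ with the following property. Given a $d$-vector $c$ of amounts, a linear procedure finds amounts $\lambda_1>\cdots>\lambda_l>0$, $l\le d$, and integer vectors $Y_1,\dots,Y_l$ such that for every $M'$-short $a$:*

(a) *If $c\cdot a=0$, then $Y_k\cdot a=0$ for all $k$.*

(b) *If $c\cdot a\ne0$, there is an index $j$ for which $\lambda_j\le|c\cdot a|\le B_0\lambda_j$ and $Y_k\cdot a=0$ for $k<j$, while for $k\ge j$ the number $Y_k\cdot a$ has the sign of $c\cdot a$ and $1\le|Y_k\cdot a|\le B_0$.*

*The number of steps and the lengths of $B_0$ and the $Y_k$ are polynomial in $d$ and $\log(2M')$.*

PROOF. Let $N=4dM'$, $N_1=2^{d^2}N^d$, $J=dM'N_1$ and $B_0=M'(4J)^d$. Put $c_1=c$. If $c_j\ne0$, round $c_j/\|c_j\|$ to within $1/(NN_1)$ and apply Theorem 3. This gives $k_j\le N_1$ and $m_j$ with

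$$\big\|\,k_jc_j/\|c_j\|-m_j\big\|\le2/N .$$

Put $\mu_j=\|c_j\|/k_j$ and $c_{j+1}=c_j-\mu_jm_j$. Then $\|m_j\|\le N_1$ and $\|c_{j+1}\|\le\mu_j/(2dM')$, so the $\mu_j$ decrease. Where a component of $c_j$ is $0$ or $\pm\|c_j\|$, that of $k_jc_j/\|c_j\|$ is an integer and so equals that of $m_j$. Hence $c_{j+1}$ has smaller support than $c_j$, and $c_{l+1}=0$ for some $l\le d$. Define

$$\lambda_j=\mu_j/(2M'),\qquad Y_k=M'\sum_{j\le k}(4J)^{k-j}m_j .$$

Let $\bar a$ be an integer multiple of $a$ as in the definition of shortness. Each $m_j\cdot\bar a$ is an integer of absolute value at most $J$. If all of them vanish, so do $c\cdot a$ and all $Y_k\cdot a$. Otherwise let $j$ be the first index with $m_j\cdot\bar a\ne0$. Then

$$|c\cdot\bar a-\mu_j\,m_j\cdot\bar a|=|c_{j+1}\cdot\bar a|\le\mu_j/2 .$$

Thus $c\cdot\bar a$ has the sign of $m_j\cdot\bar a$, and $\mu_j/2\le|c\cdot\bar a|\le2J\mu_j$. For $k\ge j$ the $j$th term of $Y_k\cdot\bar a$ outweighs the later ones, so $Y_k\cdot\bar a$ has the same sign and $M'\le|Y_k\cdot\bar a|\le B_0$. Passing from $\bar a$ to $a$ divides these quantities by a number between 1 and $M'$, which completes the proof.

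From now on we apply Lemma 1 with $M'=2M^2$ unless otherwise stated, and we put

$$n=S+1,\qquad B=\max\{B_0(d,2M^2),\ 2n^{2S}\}.$$

Note that $B\ge2n$ and $B\ge d\cdot d!\,M^{d+1}$. In case (b) we call $j$ the *level* and $\lambda_j$ the *scale* of $a$ for $c$. The numbers $\lambda_1,\dots,\lambda_l$ are the *scales of $c$*.

LEMMA 2. *Let $c$ be a linear function on $A_s$ whose coefficients are amounts.*

(a) *An efficient linear procedure maximizes $c$ over $A_s$.*

(b) *Suppose $c\ge0$ on $A_s$, and let $g$ be a linear function whose coefficients are multipliers. An efficient linear procedure minimizes $c(a)/g(a)$ over the $a\in A_s$ with $g(a)>0$, or finds that there are none.*

(c) *If $0\le c\le\theta$ on $X\subset A_s$, where $\theta\ge0$, and $a\in A_s$ lies in the linear span of $X$, then $c(a)\le B\theta$.*

PROOF. Differences of actions are $2M^2$-short. Hence if $c\neq0$, then $c$ and $Y_l$ order the actions in the same way, and one oracle call proves (a).

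For (b), let $a_0$ maximize $g$. We may assume $g(a_0)>0$. Write $g_k=g(a_k)$ and $\theta_k=c(a_k)/g_k$. For $k\ge1$ let $a_k$ maximize $\theta_{k-1}g-c$, and let $\Delta_k\ge0$ be the maximum. If $\Delta_k=0$, then $a_{k-1}$ is optimal and we stop. Otherwise $g_k>0$, since $c\ge0$, and $\Delta_k=g_k(\theta_{k-1}-\theta_k)$. While the process continues,

$$\Delta_k\ge\theta_{k-1}g_{k+1}-c(a_{k+1})=\Delta_{k+1}+\Delta_kg_{k+1}/g_k .$$

So $\Delta_{k+1}/\Delta_k+g_{k+1}/g_k\le1$. Both sequences are therefore nonincreasing, and $\Delta_{k+1}g_{k+1}\le\Delta_kg_k/4$. The positive numbers

$$E_k=\Delta_kg_{k-1}=c(a_{k-1})g(a_k)-c(a_k)g(a_{k-1})$$

consequently satisfy $E_{k+2}\le\Delta_{k+1}g_{k+1}\le E_k/4$. They are the values of one fixed linear function at the $M^2$-short vectors $a_{k-1}\otimes a_k$. By Lemma 1 they lie in at most $d^2$ intervals of the form $[\lambda,B_0(d^2,M^2)\lambda]$. The number of iterations is therefore polynomial.

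For (c), express $a$ in terms of linearly independent members of $X$. By Cramer's rule the coefficients are at most $d!\,M^{d+1}$ in absolute value, and there are at most $d$ of them.

**3. Computing $\beta$-optimal policies.** In this section $K$ and $\beta$ are fixed, and we find $v^*$ by an efficient linear procedure. The plan is to guess the orders of magnitude of $\sigma^*$ and to approach $v^*$ for as long as the guess remains adequate. Each failure of a guess will be charged to one of polynomially many events.

Adjoin a state 0. Call $(s,a)$, $a\in A_s$, an *ordinary pair* and $(0,t)$, $1\le t\le S$, an *auxiliary pair*. For an ordinary pair $e=(s,a)$ put $p(t\mid e)=\beta q(t\mid s,a)$ for $t\ge1$, and $p(0\mid e)=1-\beta$. The pair $(0,t)$ leads to $t$ with probability one.

A *form* is a function of the pairs that is linear in $a$ on each $A_s$. It is stored by its coefficient vectors and its values on the auxiliary pairs. Each $p(t\mid\cdot)$ is a form; for $t=0$ use $\sum_tq_{st}\cdot a=1$. If $c$ is a form on the ordinary pairs, let $[c,\delta]$ be its extension with the value $\delta$ on the auxiliary pairs. For $h=(h_0,\dots,h_S)$ and a pair $e$ at state $s$, put

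$$(Lh)(e)=\sum_{t=0}^Sp(t\mid e)(h_s-h_t).$$

We identify an $S$-vector $h$ with its extension by $h_0=0$. Then $\sigma_{v+h}=\sigma_v+Lh$ on the ordinary pairs.

For a form $c\ge0$ let $P(c)=\{h: c+Lh\ge0\}$, and define the *closure* of $c$ by

$$\bar c(e)=\max\{(c+Lh)(e):h\in P(c)\}.$$

LEMMA 3. *Let $c\ge0$ be a form.*

(a) *The closure $\bar c$ is a form and $\bar c\ge c$. It is monotone and positively homogeneous in $c$. It is unchanged when $c$ is replaced by $c+Lh$ with $h\in P(c)$.*

(b) *There is an $h\in P(c)$ with $c+Lh\ge\bar c/n$.*

(c) *The closure of $\bar c$ is at most $n\bar c$.*

PROOF. The polyhedron $P(c)$ contains the constant vectors and is invariant under their addition. It is closed under componentwise minima, because $(Lh)(e)$ is nonincreasing in $h_t$ for $t\ne s$. When $h_0=0$, the auxiliary pairs bound $h$ above, and the ordinary pairs bound it below by Theorem 1. Hence for each $s$ the set $\{h\in P(c):h_s=0\}$ has a least element $h^s$, namely the minimizer of $\sum_th_t$. On the pairs at $s$ we have $\bar c=c+Lh^s$, so $\bar c$ is a form. The rest of (a) follows from the definition.

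The average of $h^0,\dots,h^S$ satisfies (b). For this $h$ we have $\bar c\le n(c+Lh)$, and (c) follows from (a).

Computing a closure exactly is itself a decision problem, but a rough approximation is easy. For $s\ne t$ give the arc from $s$ to $t$ the length

$$\ell(s,t)=\min\{c(e)/p(t\mid e):\ e\text{ is at }s,\ p(t\mid e)>0\},$$

omitting the arc if there is no such $e$. All arcs to and from 0 are present, so the shortest distance $D(t,s)$ from $t$ to $s$ is finite. For $e$ at $s$ put

$$(Tc)(e)=c(e)+\sum_tp(t\mid e)D(t,s).$$

By Lemma 2(b), an efficient linear procedure computes the form $Tc$.

LEMMA 4. *For every form $c\ge0$ we have $\bar c\le T^Sc\le n^{2S}\bar c$.*

PROOF. Fix $s$ and put $h_t=-D(t,s)/n$. If $e$ is at $t$, then

$$(Lh)(e)\ge-\frac1n\sum_{t'\ne t,\ p(t'\mid e)>0}p(t'\mid e)\,\ell(t,t')\ge-c(e).$$

So $h\in P(c)$. On the pairs at $s$ we have $c+Lh\ge Tc/n$. Thus $Tc\le n\bar c$, and by Lemma 3(c) the closure of $Tc$ is at most $n^2\bar c$. Iterating gives the second inequality.

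For the first, let $h\in P(c)$ have the distinct values $\theta_0<\cdots<\theta_r$, where $r\le S$. Put $h^{(k)}=\min(h,\theta_k)$, which lies in $P(c)$. We show by induction that

$$c+Lh^{(k)}\le T^kc. \tag{1}$$

This is clear for $k=0$. Suppose it holds for some $k<r$. The vector $h^{(k+1)}$ is obtained from $h^{(k)}$ by adding $\gamma=\theta_{k+1}-\theta_k$ on the set $X=\{t:h_t>\theta_k\}$. If $e$ is at a state outside $X$, then

$$0\le(c+Lh^{(k+1)})(e)\le(T^kc)(e)-\gamma\sum_{t\in X}p(t\mid e).$$

This gives (1) for $k+1$ at such pairs. It also shows that, in the lengths defined by $T^kc$, every arc entering $X$ has length at least $\gamma$. So $D(t,s)\ge\gamma$ for $t\notin X$ and $s\in X$. Hence if $e$ is at a state of $X$,

$$(c+Lh^{(k+1)})(e)\le(T^kc)(e)+\gamma\sum_{t\notin X}p(t\mid e)\le(T^{k+1}c)(e).$$

This proves (1). Taking $k=r$ completes the proof.

For $\delta>0$ let $u_\delta$ be the closure of $[\sigma^*,\delta]$. On an ordinary pair, $u_\delta$ is the largest slack of any feasible $v\le v^*+\delta$. Clearly $u_\delta\ge\sigma^*$ there, and $u_\delta$ is nondecreasing in $\delta$. Lemma 3(b) gives an $S$-vector $h^\circ$, depending on $\delta$, with

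$$0\le h^\circ\le\delta,\qquad[\sigma^*,\delta]+Lh^\circ\ge u_\delta/n. \tag{2}$$

The closure of any $[c,\delta]$ with $c\ge0$ and $\delta>0$ is strictly positive. Indeed it is at least $\delta$ on the auxiliary pairs, and the $S$-vector $h=\delta$ shows that it is at least $(1-\beta)\delta$ on the ordinary ones.

LEMMA 5. *Let $v$ be feasible.*

(a) *If $\delta>0$ and $v\le v^*+\delta$, then $u_\delta\le T^S[\sigma_v,\delta]\le Bu_\delta$.*

(b) *For $1\le t\le S$, we have $\ v_t-v_t^*\le(T^S[\sigma_v,0])(0,t)\le\frac12B(v_t-v_t^*)$.*

PROOF. We have $[\sigma_v,\delta]=c'+L(v-v^*)$, where $c'=\sigma^*$ on the ordinary pairs and $c'(0,t)=\delta+v_t-v_t^*$. Since $[\sigma^*,\delta]\le c'\le2[\sigma^*,\delta]$, the closure of $[\sigma_v,\delta]$ lies between $u_\delta$ and $2u_\delta$. The closure of $[\sigma_v,0]$ at $(0,t)$ is the maximum of $-h_t$ over the $h\le0$ for which $v+h$ is feasible. This maximum is $v_t-v_t^*$. Both parts now follow from Lemma 4.

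Put $\Gamma=B^{11}$. A *guess* is a nonnegative form $c$ on the ordinary pairs. Call it *adequate at* $\delta>0$ if

$$u_\delta/\Gamma\le T^S[c,\delta]\le\Gamma u_\delta. \tag{3}$$

An adequate guess allows us to come within $\delta$ of $v^*$ directly, however small $\delta$ may be.

LEMMA 6. *There is an efficient linear procedure, called the trial at $\delta$, which takes a guess $c$ and an amount $\delta>0$, and either fails or returns a feasible $v\le v^*+\delta/2$. It does not fail if $c$ is adequate at $\delta$.*

PROOF. Compute $w=T^S[c,\delta]$, which is strictly positive. We first choose coordinates suited to $w$. For $k=1,\dots,S$, find a nonzero $S$-vector $h^k$ with $(Lh^k)(e_j)=0$ for $j<k$. Then use Lemma 2(b) to find an ordinary pair $e_k$ that maximizes $|(Lh^k)(e)|/w(e)$. The maximum is positive because $I-\beta Q(f)$ is nonsingular. The matrix $((Lh^k)(e_j))$ is triangular with nonzero diagonal, so the $h^k$ form a basis.

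For every $S$-vector $h$ and every ordinary pair $e$,

$$|(Lh)(e)|/w(e)\le2^S\max_j|(Lh)(e_j)|/w(e_j). \tag{4}$$

To see this, suppose the maximum is 1. Rescale the $h^k$ so that $(Lh^k)(e_k)=w(e_k)$, whence $|Lh^k|\le w$ on the ordinary pairs. Write $h=\sum_k\tau_kh^k$. Evaluating at $e_j$ gives $|\tau_j|\le1+\sum_{k<j}|\tau_k|$. So $\sum_k|\tau_k|<2^S$, and (4) follows.

For $\xi\in K^S$ let $v(\xi)$ be the unique solution of

$$\sigma_v(e_j)=\xi_j\,w(e_j),\qquad j=1,\dots,S.$$

Put $\epsilon=1/(2SB)$ and $\eta=\epsilon/(2^Sn\Gamma)$. Run the algorithm of Theorem 4 with $R=2\Gamma$ and $\zeta=\eta/2$. Treat a proposal $\xi$ as follows, using Lemma 2(a) to test feasibility.

(i) If $v(\xi)$ is feasible and $T^S[\sigma_{v(\xi)},0]\le\delta/2$ on the auxiliary pairs, return $v(\xi)$.

(ii) If $v(\xi)$ is not feasible, take a pair $e$ with negative slack and let $\phi(\xi')=\sigma_{v(\xi')}(e)$.

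(iii) Otherwise let $\phi(\xi')=-\sum_sv_s(\xi')$.

In cases (ii) and (iii) let $g$ be the gradient of the affine function $\phi$. Its components are amounts. If $g=0$, the trial fails. If not, reply with an integer vector $\hat g$ within distance 1 of $(8S\Gamma/\eta)\,g/\|g\|$. The trial also fails if the algorithm of Theorem 4 stops. This procedure is efficient and linear, and by Lemma 5(b) any vector it returns is as required.

Now assume (3). Let $v^\circ=v^*+\epsilon h^\circ$, with $h^\circ$ as in (2), and write $v^\circ=v(\xi^\circ)$. Since $0\le\sigma_{v^\circ}\le u_\delta\le\Gamma w$, we have $\xi^\circ\in[0,\Gamma]^S$. Suppose $\|\xi'-\xi^\circ\|\le\eta$, and put $h=v(\xi')-v^\circ$. By (4), (3) and (2), on the ordinary pairs

$$|Lh|\le2^S\eta w\le\epsilon u_\delta/n\le\epsilon(\sigma^*+Lh^\circ). \tag{5}$$

Hence $\sigma_{v(\xi')}=\sigma^*+\epsilon Lh^\circ+Lh\ge(1-\epsilon)\sigma^*$, and $v(\xi')$ is feasible. On the pairs of an optimal $f$, where $\sigma^*=0$, (5) gives $[I-\beta Q(f)](\epsilon h^\circ-h)\ge0$. So $h\le\epsilon h^\circ$, and

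$$\sum_s(v_s(\xi')-v_s^*)\le2S\epsilon\delta=\delta/B.$$

On the other hand, in case (iii) Lemma 5(b) gives $\sum_s(v_s(\xi)-v^*_s)>\delta/B$. Thus in both (ii) and (iii) we have $g\cdot(\xi'-\xi)>0$ whenever $\|\xi'-\xi^\circ\|\le\eta$. In particular $g\ne0$.

If $\|\xi'-\xi^\circ\|\le\eta/2$, it follows that $g\cdot(\xi'-\xi)\ge\|g\|\eta/2$. Since $\|\xi'-\xi\|\le4\Gamma$,

$$\hat g\cdot(\xi'-\xi)\ge(8S\Gamma/\eta)(\eta/2)-4S\Gamma=0.$$

Because $\xi^\circ$ is bounded by an integer, it is within $\eta/4$ of a rational point, whatever the field $K$. So one rational cube of side $\eta/2$ in $[-2\Gamma,2\Gamma]^S$ lies in all the half-spaces of our replies. By Theorem 4 the trial must end in case (i), which completes the proof.

The next lemma lets us pass at once to a value of $\delta$ at which the guess is inadequate. It does not require the set of successful $\delta$ to be an interval.

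LEMMA 7. *Let $c$ be a guess, let $\delta>0$, and let $v\le v^*+\delta$ be feasible. An efficient linear procedure finds $\delta'\in[0,\delta]$ and a feasible $v'\le v^*+\delta'$ such that either $\delta'=0$ or $c$ is not adequate at $\delta'$.*

PROOF. If the trial at $\delta$ fails, return $v$ and $\delta$. Otherwise put $\delta_-=0$ and $\delta_+=\delta$. We maintain the conditions that $\delta_-<\delta_+$, that a trial at $\delta_+$ has succeeded, and that either $\delta_-=0$ or a trial at $\delta_-$ has failed.

Carry out the trial at an indeterminate $\tau\in(\delta_-,\delta_+)$. By linearity each amount is an affine function of $\tau$. When the sign of such a function is needed and it has a single zero $\tau_0$ in $(\delta_-,\delta_+)$, make a trial at $\tau_0$. Replace $\delta_+$ by $\tau_0$ if that trial succeeds, and $\delta_-$ by $\tau_0$ if it fails. The sign is now constant on the open interval, and the computation continues. The slopes of the affine functions are multipliers, so finding $\tau_0$ is a linear operation.

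After polynomially many trials we have a single computation that is a valid run of the trial for every $\tau$ in the final interval.

If this run fails, take $\delta'=(\delta_-+\delta_+)/2$, and let $v'$ be the vector returned at $\delta_+$. Then $v'\le v^*+\delta_+/2\le v^*+\delta'$, and $c$ is not adequate at $\delta'$ by Lemma 6.

If it succeeds, its output is an affine function $v^\tau$ of $\tau$ with $\sigma_{v^\tau}\ge0$ and $v^\tau\le v^*+\tau/2$ on the open interval. These affine inequalities also hold at $\tau=\delta_-$. Take $\delta'=\delta_-$ and $v'=v^{\delta_-}$. Either $\delta'=0$, or a trial at $\delta'$ has failed and Lemma 6 applies again.

We can now describe the algorithm. It maintains an amount $\delta\ge0$ and a feasible $v\le v^*+\delta$, and it stops as soon as $\delta=0$. It starts from $v=m/(1-\beta)$ and $\delta=2m/(1-\beta)$, where $m=\max_{s,a}|i(s,a)|$. It proceeds in *phases*.

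At the start of a phase, compute $\chi_0=T^S[\sigma_v,\delta]$. For each $s\ge1$ let $\Lambda_s$ be the set of scales of $\chi_0(s,\cdot)$. For an amount $\lambda>0$ let $R_s(\lambda)$ be the largest member of $\Lambda_s\cup\{0\}$ that does not exceed $B^4\lambda$. The phase then consists of $Sd^2+1$ *rounds*, each with the following steps.

1. Compute $\chi=T^S[\sigma_v,\delta]$ from the current $v$ and $\delta$.

2. For each $s\ge1$ apply Lemma 1 to $\chi(s,\cdot)$, obtaining $\lambda_j$ and $Y_j$, and put $c(s,a)=\sum_jR_s(\lambda_j)\,Y_j\cdot a$.

3. Apply Lemma 7 to $c$, and replace $(v,\delta)$ by $(v',\delta')$.

Step 2 rounds the current bound on each slack to one of the scales recorded at the start of the phase. To make this precise, note that $\chi>0$, so each ordinary pair $e=(s,a)$ has a scale $\lambda(e)$ for $\chi(s,\cdot)$. Since $R_s$ is nondecreasing, Lemma 1 gives

$$\lambda(e)\le\chi(e)\le B\lambda(e),\qquad R_s(\lambda(e))\le c(e)\le B^2R_s(\lambda(e)). \tag{6}$$

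In particular $c$ is a guess.

Two kinds of progress enter the analysis. The algorithm need not detect either of them.

First, call an ordinary pair $e$ *visible at* $\delta>0$ if $\sigma^*(e)\ge u_\delta(e)/(2n)$. A visible pair has $\sigma^*(e)>0$, and it remains visible as $\delta$ decreases. Lemma 1, applied to each $\sigma^*(s,\cdot)$, divides the pairs with $\sigma^*>0$ into at most $Sd$ *classes* according to state and level. Within a class, the values of $\sigma^*$ differ by a factor of at most $B$. Call a class visible if it contains a visible pair.

Second, within a phase, for $s\ge1$ and $\lambda\in\Lambda_s$ let $Z_{s,\lambda}(\delta)$ be the linear span of the set

$$\{a\in A_s:u_\delta(s,a)\le\lambda/B^7\}.$$

These spaces can only grow as $\delta$ decreases.

LEMMA 8. *Suppose a phase starts at $\delta_0$, and one of its rounds leads from $\delta$ to $\delta'>0$. Then at least one of the following holds.*

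(a) *Some class is visible at $\delta'$ but not at $\delta_0$.*

(b) *Some $Z_{s,\lambda}(\delta')$ is larger than $Z_{s,\lambda}(\delta)$.*

PROOF. Suppose neither holds. We show that the guess $c$ of the round is adequate at $\delta'$, contrary to Lemma 7.

Let $e=(s,a)$ be visible at $\delta'$. Its class contains a pair $e_0$ that is visible at $\delta_0$. Let $\lambda\in\Lambda_s$ be the scale of $e_0$ for $\chi_0(s,\cdot)$. By Lemma 5(a) and (6),

$$\lambda\le\chi_0(e_0)\le Bu_{\delta_0}(e_0)\le B^2\sigma^*(e_0)\le B^3\sigma^*(e)\le B^3\chi(e)\le B^4\lambda(e).$$

Hence $c(e)\ge R_s(\lambda(e))\ge\lambda$, and so

$$\sigma^*(e)\le B\sigma^*(e_0)\le B\chi_0(e_0)\le B^2\lambda\le B^2c(e).$$

An ordinary pair that is not visible at $\delta'$ has $\sigma^*(e)<u_{\delta'}(e)/(2n)$. Therefore on all pairs

$$B^2[c,\delta']\ge[\sigma^*,\delta']-u_{\delta'}/(2n).$$

Adding $Lh^\circ$, where $h^\circ$ is given by (2) for $\delta'$, we get $B^2[c,\delta']+Lh^\circ\ge u_{\delta'}/(2n)\geq0$. So the closure of $[c,\delta']$ is at least $u_{\delta'}/B^3$. By Lemma 4 the first inequality of (3) holds at $\delta'$.

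Next let $e=(s,a)$ have $c(e)>0$, and put $\lambda=R_s(\lambda(e))$. By (6), $\lambda\in\Lambda_s$, and

$$\lambda\le B^4\lambda(e)\le B^4\chi(e)\le B^5u_\delta(e).$$

If $a$ were in $Z_{s,\lambda}(\delta)$, Lemma 2(c) applied to the form $u_\delta$ would give $u_\delta(e)\le\lambda/B^6$, which is impossible. Since (b) fails, $a\notin Z_{s,\lambda}(\delta')$. Thus $u_{\delta'}(e)>\lambda/B^7$, and (6) gives $c(e)\le B^9u_{\delta'}(e)$.

It follows that $[c,\delta']\le B^9u_{\delta'}$ on all pairs. By Lemmas 3(c) and 4,

$$T^S[c,\delta']\le n^{2S}\cdot nB^9u_{\delta'}\le\Gamma u_{\delta'}.$$

This is the second inequality of (3), and the proof is complete.

THEOREM 5. *Assume* (A)–(C), *with the data and $\beta\in[0,1)$ in an ordered field $K$. The algorithm above is an efficient linear procedure. It stops with $v=v^*$ after at most $(Sd+1)(Sd^2+1)$ rounds, and $S$ further oracle calls give an $f$ with $V_\beta(f^\infty)=v^*$.*

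PROOF. In a phase there are at most $Sd$ spaces $Z_{s,\lambda}$, each of dimension at most $d$. So alternative (b) of Lemma 8 holds in at most $Sd^2$ of its rounds. A phase that ends with $\delta>0$ must therefore make a new class visible, and there are at most $Sd$ such phases. When $\delta=0$ we have $v=v^*$. By Theorem 1 it then suffices to let $f(s)$ minimize $\sigma_v(s,\cdot)$, using Lemma 2(a).

**4. Computing 1-optimal policies.** Since Theorem 5 holds in every ordered field, we may take $1-\beta$ to be infinitesimal. This leads to our main theorem.

THEOREM 6. *Assume* (A)–(C). *There is a deterministic algorithm that finds an $f\in F$ for which $f^\infty$ is Blackwell optimal, and hence 1-optimal. It has the following properties.*

(a) *The numbers of its arithmetic operations, comparisons and oracle calls, and the lengths of the integer vectors given to the oracle, are bounded by a polynomial in $S$, $d$ and $\log(2M)$ alone.*

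(b) *If the data in* (B) *are rational, every number computed has length polynomial in $S$, $d$, $\log(2M)$ and the length of the data.*

*The same assertions hold for finding a $\beta$-optimal policy when a discount factor $\beta\in[0,1)$ is included in the data.*

PROOF. Let $K$ be the field of real rational functions of $\rho$, ordered by their signs for small $\rho>0$, and put $\beta=1-\rho$. Theorem 5 gives an $f$ for which $V_\beta(f^\infty)$ is feasible in $K$. There are finitely many slacks, so $V_\beta(f^\infty)$ is feasible for every real $\beta<1$ close enough to 1. By Theorem 1, $f^\infty$ is Blackwell optimal.

It remains to carry out the operations of $K$. We represent its elements as quotients of polynomials in $\rho$, with integer coefficients if the data are rational. Signs are read from the coefficients of lowest order. Call a quotient *small* if its degrees are polynomially bounded and, for rational data, the lengths of its coefficients are bounded as in (b).

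Apart from the slopes in Lemma 7, the multipliers used are the following and their reciprocals:

- rational numbers of polynomial length, and $1-\beta$;
- the coefficients and values of the forms $p(t\mid\cdot)$;
- in Lemma 6, the components of the $h^k$, the coefficients and values of the forms $Lh^k$, and the entries of the inverse of the matrix defining $v(\xi)$.

By Cramer's rule those in the last group can be formed from minors of the matrix whose rows are the functionals $h\mapsto(Lh)(e_j)$. This matrix depends only on the transition data, on $\beta$ and on $S$ short vectors. Hence all these multipliers are small and can be computed with polynomially many operations. Their bounds do not depend on the earlier course of the computation.

Keep all amounts over one common denominator. To multiply an amount by a multiplier, multiply its numerator by the multiplier's numerator. Multiply the other stored numerators and the common denominator by the multiplier's denominator. Each linear operation then increases the largest degree by at most the degree of the multiplier. For rational data it increases the largest logarithm of a sum of absolute coefficients by at most the corresponding quantity for the multiplier, plus a constant. The growth is thus additive, and polynomially many linear operations with uniformly small multipliers keep all amounts small. The same applies to the side computation in Lemma 2(b) that maximizes $g$.

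The slopes in Lemma 7 start afresh from 0 and 1 in each round. They undergo only the linear operations of one trial, whose multipliers are in the list above. So they too are small, with a bound independent of the round. Their reciprocals may therefore be added to the list, and the preceding paragraph applies to the whole algorithm.

Every operation in $K$ thus costs polynomially many operations on coefficients, which proves (a) and (b). For a given real $\beta$ the argument is the same, with all polynomials constant.

COROLLARY 1. *Assume* (A) *and* (B). *In each of the following cases a Blackwell optimal policy can be found within the bounds of Theorem 6, with calls to the stated subroutine in place of* (C).

(a) *The actions are 0–1 vectors, and a subroutine, given an action and an integer linear function, returns a better action or reports that there is none. One action at each state is given.*

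(b) *Each $A_s$ is the vertex set of a polytope given by a separation subroutine. In this case the policy remains Blackwell optimal if all points of the polytopes are admitted as actions.*

PROOF. For integer vectors of polynomial length, the oracle (C) can be simulated with polynomially many calls and operations. This is shown in [17] for (a) and in [10], Chapter 6, for (b). For the last assertion, nonnegativity of the slacks extends from the vertices to the polytopes by linearity.

In particular, if linear functions with integer coefficients can be maximized over the actions in polynomial time, as in Examples 1 and 2, the whole computation is strongly polynomial and no oracle is needed.

We can also recover a run of Veinott's method. The device of moving toward a known optimal policy is familiar; see, e.g., [6], Observation 4.1.

COROLLARY 2. *Assume* (A)–(C), *and let $f_0\in F$. Within the bounds of Theorem 6 one can compute $f_1,\dots,f_k$, $k\le S$, such that $f_{j+1}\in G(f_j)\cup H(f_j)$ for each $j<k$ and $f_k^\infty$ is 1-optimal.*

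PROOF. Let $f^*$ be given by Theorem 6. While some $f^*(s)$ improves the current policy at $s$, make that one replacement. The tests require only the solution of linear equations. No state is changed twice, so the process stops at some $f_k$ with $k\le S$. By Theorem 2, $f_k^\infty$ is 1-optimal in the problem with action sets $\{f_k(s),f^*(s)\}$. That problem contains $f^*$, so for $\beta$ near 1 it has the same optimal return as the original one.

**5. Unrestricted action vectors.** Theorem 6 places no arithmetic condition on the incomes or the probabilities, but it does place one on the actions. The following example shows that this condition cannot simply be omitted.

EXAMPLE 3. *Without* (A), *the number of oracle calls cannot be bounded in terms of $S$ and $d$.* State 2 is absorbing and yields no income. An action in state 1 is a rational point $a=(a_1,a_2)$ of the open unit square. It yields the income $a_1$ and leads to state 2 with probability $a_2$; otherwise the system stays in state 1. (We suppress the constant coordinate.) A stationary policy is 1-optimal exactly when its action maximizes $a_1/a_2$.

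We answer the calls of a deterministic algorithm while maintaining a finite set $X$ and a nonempty open set $O$ with two properties. Every answer so far maximizes its linear function over $X\cup O$. Every point of $O$ has a larger ratio than every point of $X$. Initially $X$ is one point and $O$ consists of the points with larger ratio.

A call with $Y=0$ is answered by any point of $X$. Suppose $Y\ne0$, and let $\theta=\max_{a\in X}Y\cdot a$.

If $Y\cdot b<\theta$ for some $b\in O$, answer with a maximizer in $X$, and retain only such $b$ in $O$.

Otherwise choose a rational $a\in O$ at which the gradient of the ratio is not parallel to $Y$. Answer with $a$ and add it to $X$. Retain in $O$ the points $b$ with $Y\cdot b<Y\cdot a$ and $b_1/b_2>a_1/a_2$. By the choice of $a$ there are such points arbitrarily near $a$.

After $k$ calls, every set $A_1=X\cup\{b\}$ with rational $b\in O$ is consistent with the answers. It has at most $k+2$ elements, and $b$ is its only optimal action. Hence $k$ calls do not suffice for all action sets with at most $k+2$ elements.

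There is a natural class between (A) and this example. It consists of the polytopes whose edges are parallel to short vectors but whose vertices are arbitrary real points. Lemma 2(a) remains valid for them, but the optimal slacks need no longer fall into a small number of classes. We do not know whether Theorem 6 extends to this class.
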